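# A SHORT PROOF OF THE MARGIN THEOREMS FOR TROPICAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boïté and Molfessis place the apex of a tropical classifier at an eigenvector of a Shapley operator. If the eigenvalue $\lambda$ is negative, the optimal margin is $-\lambda$. If the classes overlap, moving the data by at most $\lambda$ removes the interior of the overlap. We prove each statement in a few lines, for any number of classes, by following the amount by which one coordinate of a point leads the others. The proofs use no games, no Collatz–Wielandt formula and no inner radius theorem. They establish optimality against every competing tropical hyperplane, and they confine the remaining overlap to the hyperplane itself. Finally, for finite data, we check that the eigenvector exists and that, with two classes, the displacement $\lambda$ cannot be reduced.

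## 1. Introduction

We use the max-plus convention and fix integers $n,d\ge 2$. Vectors of $\mathbb R^d$ are compared coordinatewise, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $c+x$ is the vector $x$ with the scalar $c$ added to each coordinate.

**Definition 1.** The *span* of $X\subset\mathbb R^d$, written $\operatorname{Span}(X)$, consists of the maxima of finitely many vectors $c+x$ with $c\in\mathbb R$ and $x\in X$. Distances are measured with the seminorm $\|x\|:=\max x-\min x$.

**Definition 2.** The *lead* of coordinate $i$ in $x$ is
$$\ell_i(x):=x_i-\max_{j\ne i}x_j .$$
The $i$-th *open sector* of apex $b\in\mathbb R^d$ is $\{x:\ \ell_i(x-b)>0\}$. The *tropical hyperplane* $H_b$ is the complement of the $d$ open sectors.

The set $H_b$ lies in a finite union of ordinary hyperplanes, so its interior is empty. A point $x$ of the $i$-th open sector is *projected* onto $H_b$ by lowering $x_i$ by $\ell_i(x-b)$. No point of $H_b$ is closer, because $\ell_i(\cdot-b)$ is $1$-Lipschitz and is nonpositive on $H_b$. Thus $\operatorname{dist}(x,H_b)=\ell_i(x-b)$.

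**Definition 3.** A *parametrized hyperplane* $H_b^\tau$ is given by an apex $b$ and a *configuration* $\tau=(J^1,\dots,J^n)$ of pairwise disjoint subsets of $[d]$, which assigns sectors to classes. It *separates* $X^1,\dots,X^n$ *with margin at least* $\nu>0$ if
$$(x-b)_i\le\max(x-b)-\nu\qquad\text{for all }k\in[n],\ x\in X^k,\ i\notin J^k. \tag{1.1}$$
Its *margin* is the largest such $\nu$.

This is the margin of [4, Definition 4]. Since $\nu>0$, the inequality in (1.1) is equivalent to $\ell_i(x-b)\le-\nu$. Enlarging the sets $J^k$ preserves (1.1), so a configuration may be completed to a partition of $[d]$ in any way.

**The results to be proved.** Tropical support vector machines were introduced by Gärtner and Jaggi [7] and studied further by Tang, Wang and Yoshida [11]. Boïté and Molfessis [4] reduce their training to an eigenproblem. The main results of [4] are the removal of overlap (Proposition 17) and the optimal hard margin, for two classes (Proposition 21) and for several (Proposition 23). Theorem 6 below contains the first, and Theorem 9 contains the other two. Neither proof invokes an earlier result. We do not discuss algorithms for computing the eigenvector.

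## 2. Tropical Classification from an Eigenvector

### 2.1. Shapley operators and projections

We first recall the framework of [4].

**Definition 4.** A *Shapley operator* is a nondecreasing map $F:\mathbb R^d\to\mathbb R^d$ satisfying $F(c+x)=c+F(x)$. It is *diagonal-free* if, for each $i$, $F(x)_i$ does not depend on $x_i$. We write $\mathcal S(F):=\{x:\ x\le F(x)\}$.

The set $\mathcal S(F)$ contains the span of each of its subsets, since $x\vee y\le F(x)\vee F(y)\le F(x\vee y)$ for $x,y\in\mathcal S(F)$.

**Definition 5.** The *projection* associated with a nonempty set $X\subset\mathbb R^d$, and its *diagonal-free version*, are
$$P_X(y)_i:=\sup_{x\in X}\Big(x_i-\max_{j}(x-y)_j\Big),\qquad D_X(y)_i:=\sup_{x\in X}\Big(x_i-\max_{j\ne i}(x-y)_j\Big).$$

We use $D_X$ only when it is finite-valued, as it is for finite $X$. Both maps are Shapley operators, and $P_X\le D_X$. Taking $x=y$ shows that $X\subset\mathcal S(P_X)\subset\mathcal S(D_X)$. At the origin,
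$$P_X(0)_i\le D_X(0)_i=\sup_{x\in X}\ell_i(x). \tag{2.1}$$

**Setting.** The classes are nonempty sets $X^1,\dots,X^n\subset\mathbb R^d$, finite or not, with spans $V^k$. Each comes with a Shapley operator $T^k$ such that $X^k\subset\mathcal S(T^k)$. As in [4], we are given $a\in\mathbb R^d$ and $\lambda\in\mathbb R$ with
$$T(a)=\lambda+a,\qquad\text{where}\quad T:=\bigvee_{k<k'}T^k\wedge T^{k'},$$
and we put
$$I^k:=\{i:\ T^k(a)_i>\lambda+a_i\},\qquad\sigma:=(I^1,\dots,I^n).$$
For two classes, $T=T^1\wedge T^2$.

In the proofs of this section we take $a=0$. This amounts to replacing $X^k$ by $X^k-a$ and $T^k$ by $y\mapsto T^k(y+a)-a$, which turns $P_X$ and $D_X$ into $P_{X-a}$ and $D_{X-a}$. The eigenvalue equation then says that, for each $i$, the second largest of $T^1(0)_i,\dots,T^n(0)_i$ equals $\lambda$. In other words:

**(A)** At most one class has $T^k(0)_i>\lambda$, so the sets $I^k$ are pairwise disjoint.

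**(B)** At least two classes have $T^k(0)_i\ge\lambda$.

### 2.2. Removing the overlap

The idea is that a span can enter an open sector only if one of its generators does.

**Theorem 6.** *Suppose that the $T^k$ are diagonal-free. Project onto $H_a$ every data point at distance at most $\lambda$ from it, and let $W^k$ be the span of the resulting $k$-th class. Then $W^k\cap W^{k'}\subset H_a$ for $k\ne k'$. In particular, these intersections have empty interior.*

*Proof.* Let $y\in W^k$ lie in the $i$-th open sector. By (A), it suffices to show that $i\in I^k$.

Write $y$ as a finite maximum of terms $c+w$, with $w$ in the new $k$-th class. Some term equals $y$ in coordinate $i$ and is at most $y$ in the others, so $\ell_i(w)\ge\ell_i(y)>0$. This $w$ is not on $H_0$. It is therefore a point of $X^k$ that was not projected, and $\ell_i(w)=\operatorname{dist}(w,H_0)>\lambda$.

Let $w'$ be $w$ with its $i$-th coordinate replaced by $m:=\max_{j\ne i}w_j$. Since $T^k$ is diagonal-free and $\max w'=m$,
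$$w_i\le T^k(w)_i=T^k(w')_i\le m+T^k(0)_i .$$
Hence $T^k(0)_i\ge\ell_i(w)>\lambda$. □

**Example 7.** Points at distance exactly $\lambda$ must be projected. They are in the proof of [4, Proposition 17], although its statement says "less than". Take $X^1=X^2=\{(1,0),(0,1)\}$ and $T^k=D_{X^k}$. Then $a=0$ is an eigenvector with $\lambda=1$, and all points are at distance $1$ from $H_0$. Both spans equal the strip $|x_1-x_2|\le1$ before projection, and the line $H_0$ afterwards.

*Remark 8.* The proof in [4] forms the operator of the moved points and shows that it fixes $a$, using a case analysis and witness points from the proof of [2, Theorem 22]. Its conclusion then rests on the inner radius theorem [3, Theorem 16] and on the Collatz–Wielandt theory of [1]. None of these steps is needed above. We keep only the inequality in the last display, which is (2.1) in [4]. Our first step is the familiar convexity of closed tropical halfspaces [6, 10].

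### 2.3. The optimal hard margin

The idea is to test a competing hyperplane on a single sector, the one whose closure contains $a$.

**Theorem 9.**

1. *If $\lambda<0$, then $H_a^\sigma$ separates the sets $\mathcal S(T^k)$, and hence the spans $V^k$, with margin at least $-\lambda$.*
2. *Suppose that each $T^k$ is $P_{X^k}$ or $D_{X^k}$. If any parametrized hyperplane $H_b^\tau$ separates the $X^k$ with margin at least $\nu>0$, then $\nu\le-\lambda$.*

*Thus, for the operators in (2), separation with a positive margin is possible if and only if $\lambda<0$. In that case the margin of $H_a^\sigma$ is exactly $-\lambda$, and it is the maximum over all apices and configurations.*

*Proof.* (1) Every $x\in\mathcal S(T^k)$ satisfies $x\le T^k(x)\le\max x+T^k(0)$, and $T^k(0)_i\le\lambda$ for $i\notin I^k$. This is (1.1) with $\nu=-\lambda$.

(2) Choose $i$ with $b_i=\min b$, so that subtracting $b$ cannot decrease the lead of coordinate $i$. The configuration $\tau=(J^1,\dots,J^n)$ assigns $i$ to at most one class, so (B) gives a class $k$ with $T^k(0)_i\ge\lambda$ and $i\notin J^k$. By (2.1) and (1.1),
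$$\lambda\le T^k(0)_i\le\sup_{x\in X^k}\ell_i(x)\le\sup_{x\in X^k}\ell_i(x-b)\le-\nu.\qquad\square$$

The case $T^k=P_{V^k}$ stated in [4] is obtained by taking $X^k=V^k$. For two classes, [4] assumes that the sets $\mathcal S(T^1)$ and $\mathcal S(T^2)$ describing the classes are disjoint. This forces $\lambda<0$, since otherwise $a\le T(a)\le T^k(a)$ for $k=1,2$.

**Example 10.** Take $X^1=\{(2,0,0)\}$, $X^2=\{(0,2,0)\}$ and $T^k=P_{X^k}$. Then $T^1(0)=(0,-2,-2)$ and $T^2(0)=(-2,0,-2)$, so $a=0$ is an eigenvector and the optimal margin is $2$. Here $I^1=\{1\}$ and $I^2=\{2\}$, and the third sector may go to either class.

*Remark 11.* Part (1) is inequality (2.2) of [4] written at the origin. The same argument underlies the separation theorem of Cohen, Gaubert and Quadrat [5], and we claim no novelty for it.

For optimality, [4] uses an $\varepsilon$-argument to find points within $-\lambda+\varepsilon$ of $H_a^\sigma$. This determines the margin of that hyperplane, but does not compare it with any other. The standard way to finish is to convert a competitor into an inequality $T(b)\le-\nu+b$ and apply the Collatz–Wielandt formula [1]. To our recollection, this is the route taken in the continuation of [4] announced in [8], whose text we could not consult.

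The single chain in part (2) replaces both the $\varepsilon$-argument and this detour. The choice of an extremal coordinate is borrowed from the classical Perron–Frobenius comparison, as in [9, Proposition 9], and is applied here to the data points directly. Certifying optimality by witnesses in every sector is an idea used for tropical regression in [2].

*Remark 12.* The proofs of Theorems 6 and 9 also apply to operators on $(\mathbb R\cup\{-\infty\})^d$ and to points with some, but not all, coordinates equal to $-\infty$. Apices remain finite, and leads take values in $[-\infty,+\infty]$. In Theorem 6, the last display excludes $m=-\infty$, because $w_i$ is finite.

## 3. Complements for Finite Point Clouds

Nothing in this section is used in the proofs above. From now on the classes are finite, and each $T^k$ is $P_{X^k}$ or $D_{X^k}$.

### 3.1. Existence of the eigenvector

The eigenpair was given in Section 2, as it is in the statements of [4]. The classical vanishing discount argument shows that this hides no difficulty.

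**Proposition 13.** *There exist $a\in\mathbb R^d$ and $\lambda\in\mathbb R$ with $T(a)=\lambda+a$.*

*Proof.* Let $R$ be the largest value of $\|x\|$ on the data. By Definition 5, each $T^k$, and hence $T$, satisfies
$$\min y-R\le T(y)_i\le y_j+R\qquad(j\ne i).$$
Being nondecreasing and commuting with constants, $T$ is $1$-Lipschitz for the supremum norm. For $0<\alpha<1$, the contraction $y\mapsto T(\alpha y)$ therefore has a fixed point $y$.

Let $y_j=\min y$. All coordinates of $y$ are at least $\alpha y_j-R$. Those with $i\ne j$ are at most $\alpha y_j+R$, and so is $y_j$, being the smallest. Hence $z:=y-y_j$ and $\mu:=(1-\alpha)y_j$ satisfy
$$z\in[0,2R]^d,\qquad|\mu|\le R,\qquad T(\alpha z)=\mu+z.$$
Any limit point $(a,\lambda)$ of $(z,\mu)$ as $\alpha\to1$ is an eigenpair. □

### 3.2. Sharpness of the displacement

The next lemma is the tropical Farkas lemma of Develin and Sturmfels [6, Proposition 9], expressed with leads. It also confirms that the sets $\mathcal S(T^k)$ are exactly the spans.

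**Lemma 14.** *Let $X$ be finite and nonempty. Then $y\in\operatorname{Span}(X)$ if and only if, for each $i$, some $x^i\in X$ has $\ell_i(x^i-y)\ge0$. Moreover, $\operatorname{Span}(X)=\mathcal S(P_X)=\mathcal S(D_X)$.*

*Proof.* The condition says that $y\in\mathcal S(D_X)$, and we know that $\operatorname{Span}(X)\subset\mathcal S(P_X)\subset\mathcal S(D_X)$. Conversely, under the condition, the vector $(y_i-x^i_i)+x^i$ is at most $y$ and agrees with $y$ in coordinate $i$. So $y$ is the maximum of these $d$ vectors. □

**Proposition 15.** *Let $n=2$, $T^k=D_{X^k}$ and $\lambda>0$. If every data point is moved by at most $\varepsilon<\lambda$, both new spans contain the ball of center $a$ and radius $\lambda-\varepsilon$. Hence $\lambda$ is the least displacement bound under which the interior of the overlap can be removed.*

*Proof.* Take $a=0$ and $\|y\|\le\lambda-\varepsilon$. By (B) and (2.1), each class contains, for each $i$, a point $x$ with $\ell_i(x)\ge\lambda$. Its new position $w$ satisfies $\ell_i(w-y)\ge\lambda-\varepsilon-\|y\|\ge0$. By Lemma 14, $y$ lies in both new spans. Theorem 6 shows that displacements of at most $\lambda$ suffice. □
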